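# Optimal Finite-Time Control with Generic Localized Nonreciprocal Forces: Infinitely Many Transitions at Low Temperature

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study finitely many overdamped particles, with at least two coordinates in total, moved by harmonic traps stiff enough to make the dynamics contracting. They feel a nonlinear nonreciprocal force that decays at infinity in configuration space. For a $C^2$-open and dense set of such forces, almost all trap endpoints, and every sufficiently low temperature, we prove that the minimum-work protocol undergoes infinitely many first-order transitions as its duration $T$ grows. The temperature threshold is independent of $T$, and the noise is treated without a closure approximation. Each late transition adds exactly one turn around a unique cycle, which has period $\tau$ and delivers the maximum noiseless power $P$. Up to relative errors that vanish at long duration and low temperature, the transitions are spaced by $\tau$ and lower the slope of the optimal work by $\zeta\tau/T$, where $0<\zeta\le2P$.

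***Introduction—*** The cheapest way to drag a particle with a harmonic trap depends smoothly on the time allowed [1]. In a structured environment, the optimal protocol can instead change abruptly at a critical duration [2]. Bao [3] found that nonreciprocal interactions can cause several such changes, each leaving a kink in the work-duration curve, and proposed that this behavior is generic.

The exact evidence concerns linear models. The revised version of Ref. [3] proves that a dimer with bounded mean separation has at most two kinks. It also solves a three-particle ring restricted to a disk, with the initial state on the rim. That model has arbitrarily many kinks, spaced by the period of maximum-power circulation, in analogy with the Little–Parks effect. Examples cannot establish genericity, however. Moreover, for a nonlinear force at positive temperature, the mean position obeys no closed equation.

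Here we prove that infinitely many transitions are generic among localized forces, in any dimension $n\ge2$ and at low temperature. We also determine the spacing and size of the kinks. The main difficulty is that competing protocols differ in work by order $1/T$, whereas the thermal correction grows like $T$. Approximating the optimal work by its noiseless value therefore gives no information about late kinks. We instead compare noisy optimal protocols directly with one another.

The noiseless problem has a magnetic Lagrangian, as in the geometric theory of active machines [4], and belongs to Aubry–Mather theory. There, Mañé's conjecture [5] that generic minimizers are periodic has been studied for $C^2$ perturbations by potentials on closed manifolds, first on surfaces [6] and recently more generally [7]. Hyperbolic periodic minimizers are known to give a $1/T$ convergence rate for the value function [8]. We need a counterpart of the periodicity statement in which only the force is perturbed, and prove it in the End Matter as a tool. The main contribution is the transition law and its persistence under noise.

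***Model—*** Let $X_t\in\mathbb R^n$, $n\ge2$, collect all particle coordinates, and let $\lambda_t$ collect the trap centers. With unit friction, stiffness $\kappa>0$ and temperature $\theta\ge0$,
$$
dX_t=[F(X_t)-\kappa(X_t-\lambda_t)]\,dt+\sqrt{2\theta}\,dB_t,\qquad F=-\nabla U+f. \tag{1}
$$
The potential $U\ge0$ has bounded, uniformly continuous second and third derivatives. Any network of linear springs qualifies. The force $f$ belongs to $C_0^2$, the Banach space of $C^2$ vector fields that vanish at infinity together with their first two derivatives. We call $f$ nonreciprocal if it is not a gradient. We assume that, for some $\rho>0$,
$$
\xi\cdot[\kappa-DF(x)]\xi\ge\rho|\xi|^2\quad\text{for all }x,\xi. \tag{2}
$$
This holds for any given $U$ and $f$ once $\kappa$ is large.

The system starts in the steady state for $\lambda=\lambda_{\rm in}$. A protocol is any $\lambda\in L^2(0,T)$, preceded by a jump from $\lambda_{\rm in}$ and followed by a jump to $\lambda_{\rm fin}$.

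***Objective: the mean work—*** Write $m_t=\langle X_t\rangle$ and $r_t=\langle F(X_t)\rangle-F(m_t)$. The fluctuation $X_t-m_t$ depends on the protocol only through $m$. Hence $r_t$ is a functional of the past of $m$, which we extend by $m_t=m_0$ for $t<0$. The relation
$$
\lambda=m+[\dot m-F(m)-r]/\kappa
$$
identifies protocols with $H^1$ paths starting at $m_0$. Integration by parts in the mean work $\kappa\int(\lambda-m)\cdot d\lambda$ gives
$$
W[m]=\int_0^T[L(m,\dot m)-r\cdot\dot m]\,dt+\Phi(m_T)+\text{const}, \tag{3}
$$
$$
L(x,v)=|v|^2-f(x)\cdot v,\qquad \Phi(x)=U(x)+\tfrac\kappa2|x-\lambda_{\rm fin}|^2 .
$$
The constant is independent of $T$, and Eq. (3) defines the work for nonsmooth protocols. Let $W^*(T)=\inf W$.

All effects of the noise on the path cost are contained in $r$. To measure its memory, set
$$
[\xi]_t=|\xi_t|+\int_{-\infty}^te^{-\rho(t-s)/2}|\xi_s|\,ds,\qquad \|\xi\|_t=\sup_{s\le t}e^{-\rho(t-s)/4}|\xi_s|.
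$$

**Lemma 1.** *The map $m\mapsto r$ commutes with time shifts. There is $\epsilon=\epsilon(\theta)$, tending to zero with $\theta$, such that for all paths and times*
$$
|r_t|\le\epsilon,\qquad |Dr_t[\xi]|\le\epsilon[\xi]_t,\qquad |D^2r_t[\xi,\xi']|\le\epsilon[\xi]_t\|\xi'\|_t .
$$
*Moreover, $Dr_t[\xi]=\mathsf A_t\xi_t+\int_{-\infty}^t\mathsf K_{ts}\xi_s\,ds$ with continuous kernels.*

The proof is in the End Matter. In particular, $\mathsf A_t$ and $e^{\rho(t-s)/2}\mathsf K_{ts}$ are bounded by $\epsilon$ and are $\epsilon$-Lipschitz in $m$ for the norm $\|\cdot\|_t$. Define
$$
G_s=\mathsf A_s^{\mathsf T}\dot m_s+\int_s^T\mathsf K_{ts}^{\mathsf T}\dot m_t\,dt,\qquad
\mathcal I_t=\int_t^T\!dt'\!\int_0^t\!ds\;\dot m_{t'}\cdot\mathsf K_{t's}\dot m_s .
$$

**Lemma 2.** *For small $\theta$, minimizers exist and are $C^2$. With $v=\dot m-r/2$, they satisfy*
$$
2\dot v=(Df-Df^{\mathsf T})\dot m-G,\qquad \Lambda(m_T,v_T)=\lambda_{\rm fin}, \tag{4}
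$$
*where $\Lambda(x,v)=x+[2v-F(x)]/\kappa$. The energy $H=|\dot m_t|^2+\mathcal I_t$ is constant in time. The function $W^*$ is locally semiconcave, and $-H$ is a supergradient of it at $T$.*

*Proof.* The term $r$ is bounded and is continuous under uniform convergence of paths, so the direct method gives a minimizer. Its first variation gives Eq. (4), and hence $m\in C^1$. Shift invariance gives $\dot r_t=Dr_t[\dot m]$, so $m\in C^2$. Since $Df-Df^{\mathsf T}$ is antisymmetric,
$$
\frac{d}{dt}|\dot m|^2=\dot m\cdot(\dot r-G)=-\dot{\mathcal I}.
$$
Also $|\mathcal I|\le C\epsilon\sup|\dot m|^2$, so
$$
|\dot m_t|^2=H[1+O(\epsilon)]\quad\text{uniformly in }t\text{ and }T. \tag{5}
$$

Now truncate $m$, or extend it linearly, at its final time. The work changes at the rate $L-r\cdot\dot m+\nabla\Phi\cdot\dot m$. By Eq. (4), this equals $-|\dot m_T|^2=-H$. Thus $W^*(T+t)\le W^*(T)-Ht+Ct^2$, locally uniformly in $T$. ∎

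Because $\mathcal I_0=\mathcal I_T=0$, both endpoint jumps have norm $\sqrt H/\kappa$. This extends the equality of jump norms found for the dimer [3].

***Reciprocal forces—*** If $f$ is a gradient and $\lambda_{\rm in}=\lambda_{\rm fin}$, the second law gives $W\ge0$. Keeping the traps still is optimal, so $W^*\equiv0$ and there are no kinks.

***Nonreciprocal forces: the maximum-power cycle—*** The largest noiseless power is
$$
P=P(f)=\sup\Big\{-\frac1N\int_0^NL\,dt:\ \text{loops of any period }N>0\Big\}.
$$
Optimizing the speed shows that $2\sqrt P$ is the supremum of circulation divided by length. Thus $P$ is continuous in $f$, and is positive exactly when $f$ is nonreciprocal.

**Lemma 3.** *If $P>0$, there is a compactly supported $u\in C^{1,1}$ such that $p=(f+\nabla u)/2$ satisfies $|p|^2\le P$.*

This follows from a theorem of Bernard [9] (End Matter). It gives a nonnegative cost density
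$$
q=L+P-\nabla u\cdot\dot x=|\dot x-p|^2+P-|p|^2\ge(|\dot x|-\sqrt P)^2 . \tag{6}
$$

Call a curve *free* if each segment minimizes $\int(L+P)\,dt$ among paths with the same endpoints and any duration. Free curves are extremals, meaning solutions of
$$
2\ddot x=(Df-Df^{\mathsf T})\dot x, \tag{7}
$$
and have energy $E=|\dot x|^2=P$.

At least one bounded free curve is defined on all of $\mathbb R$. Indeed, nearly optimal loops, traversed repeatedly, contain arbitrarily long segments with arbitrarily small $\int q$. These stay in a bounded set because $q$ is bounded below near infinity. A limit of them has $q\equiv0$ and is therefore free.

Let $\mathcal G$ be the set of nonreciprocal $f$ for which all bounded free curves on $\mathbb R$ are time shifts of one periodic orbit $\sigma$, and this orbit is hyperbolic in its energy level.

**Proposition 4.** *The set $\mathcal G$ is open and dense in $C_0^2$.*

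The proof is in the End Matter. We use the standard facts that a hyperbolic periodic orbit of a $C^1$ flow persists under perturbation, is locally isolated, and has $C^1$ stable and unstable manifolds [10].

For $f\in\mathcal G$, we have $q=0$ on $\sigma$. The orbit continues to a $C^1$ family $\sigma_E$, with length $\ell(E)$ and period $\tau(E)=\ell(E)/\sqrt E$. The function $2\sqrt P\,\ell(E)-\oint_{\sigma_E}f\cdot dx$ is nonnegative and vanishes at $E=P$. By Eq. (7), its derivative is $2(\sqrt P-\sqrt E)\ell'(E)$. Hence $\ell'(P)\le0$. The numbers
$$
\tau=\tau(P),\qquad \zeta=-\tau/\tau'(P) \tag{8}
$$
therefore satisfy $0<\zeta\le2P$. They depend only on $f$.

***Infinitely many protocol transitions—***

**Theorem.** *Let $f\in\mathcal G$, and let $U$ and $\kappa$ satisfy the assumptions of the model, including Eq. (2). There is a set $\mathcal E\subset\mathbb R^n$ of full measure with the following property. Given $\lambda_{\rm in},\lambda_{\rm fin}\in\mathcal E$, possibly equal, and $\varepsilon\in(0,1)$, there are $\theta_0,T_0>0$ such that, for every $\theta\in[0,\theta_0]$:*

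1. *For $T\ge T_0$, the optimal protocol is unique except at a sequence of durations $T_1<T_2<\cdots\to\infty$.*
2. *At each $T_i$ there are exactly two optimal protocols. One makes one more turn around $\sigma$ than the other, and its branch is optimal just after $T_i$.*
3. *The spacing is $T_{i+1}-T_i=(1\pm\varepsilon)\tau$.*
4. *The slope of $W^*$ drops by $(1\pm\varepsilon)\zeta\tau/T_i$ at $T_i$. Between transitions, the slope is Lipschitz and increases at the rate $(1\pm\varepsilon)\zeta/T$.*

Here $1\pm\varepsilon$ denotes a factor in $[1-\varepsilon,1+\varepsilon]$. Turns are counted by crossings of a section, as specified below. At $\theta=0$, statements 3 and 4 are exact asymptotic laws.

As an example, take $n=2$ and $f(x)=\alpha e^{-|x|^2/2}(-x_2,x_1)$ with $\alpha>0$. This is a softened form of the rotational force in the ring of Ref. [3]. We may take $u=0$, and $P-|p|^2$ then vanishes only on the unit circle, with a nondegenerate minimum. A bounded free curve on $\mathbb R$ has finite cost, approaches this circle at both ends, and hence has zero cost. The second variation in the normal direction is coercive, so $f\in\mathcal G$. Circular extremals of radius $R$ satisfy $2\sqrt E=\alpha R(2-R^2)e^{-R^2/2}$, which gives
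$$
P=\frac{\alpha^2}{4e},\qquad \tau=\frac{4\pi\sqrt e}{\alpha},\qquad \zeta=\frac{4P}{3}.
$$

***Shape of long optimal protocols—*** Let $x_0$ be the noiseless initial state, defined by $\lambda_{\rm in}=x_0-F(x_0)/\kappa$. By Eq. (2), this relation is a $C^1$ diffeomorphism, and $m_0\to x_0$ as $\theta\to0$.

An *entrance ray* is a bounded free curve on $[0,\infty)$ starting at $x_0$. An *exit ray* is a bounded curve on $(-\infty,0]$ whose terminal segments minimize $\int(L+P)\,dt+\Phi(\text{endpoint})$, with the duration and the endpoint both free.

Limits of these rays at infinite time are bounded free curves on $\mathbb R$. The rays therefore lie in the stable and unstable manifolds $\mathcal W^s$ and $\mathcal W^u$ of $\sigma$, respectively. Both manifolds have dimension $n$.

**Lemma 5.** *There is a set $\mathcal E$ of full measure such that, for $\lambda_{\rm in},\lambda_{\rm fin}\in\mathcal E$, there is at most one ray of each kind. Moreover, $x_0$ is a regular value of the projection $\mathcal W^s\to\mathbb R^n$, and $\lambda_{\rm fin}$ is a regular value of $\Lambda|_{\mathcal W^u}$.*

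*Proof.* Regularity follows from Sard's theorem for $C^1$ maps between manifolds of equal dimension.

Any two points near $\sigma$ can be joined with small $\int q$ by following $\sigma$. An entrance ray therefore minimizes $\int_0^\infty q\,dt$ among the orbits in $\mathcal W^s$ that start at $x_0$. Cover the regular part of $\mathcal W^s$ by countably many graphs over $x_0$. On each graph this cost is $C^1$, and the first variation formula gives its gradient as $-2[v-p(x_0)]$. Distinct orbits have distinct gradients, so their costs can agree only on a null set.

An exit ray likewise minimizes $\int q+(u+\Phi)(x)$ among the orbits in $\mathcal W^u$ whose endpoint $(x,v)$ satisfies $\Lambda(x,v)=\lambda_{\rm fin}$. The gradient with respect to $\lambda_{\rm fin}$ is $\kappa(\lambda_{\rm fin}-x)$. It determines $x$ and then $v$, so the same argument applies. Let $\mathcal E$ be the intersection of the two resulting sets. ∎

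Fix endpoints in $\mathcal E$. From now on, $o(1)$ refers to the joint limit $T\to\infty$, $\theta\to0$, uniformly over minimizers. No relation between $T$ and $\theta$ is imposed.

**Lemma 6.** *In this limit, $H\to P$ and minimizers are bounded in $C^2$. Viewed from $t=0$ they converge to the entrance ray, and viewed from $t=T$ they converge to the exit ray. Viewed from times with $t,T-t\to\infty$, all their limits are time shifts of $\sigma$. Convergence is in $C^1$ on compact intervals.*

*Proof.* Following $\sigma$ gives $W^*\le-PT+C\epsilon T+C$. Equation (6) gives
$$
W^*\ge\int_0^T\big[(|\dot m|-\sqrt P)^2-\epsilon|\dot m|\big]dt-PT-C .
$$
With Eq. (5), these bounds imply $H\to P$.

Outside a large ball, $L+P\ge P/2$. An excursion of long duration $S$ outside that ball can be replaced by an equally long path that visits and follows $\sigma$, with $\int(L+P)\le C$. If the excursion is terminal, we let the replacement end on $\sigma$ and use $\Phi\ge0$. By Lemma 1, the noise term changes by at most $C\epsilon(S+1)$. Minimality therefore bounds $S$. Thus $m$ is bounded, and Eq. (4) bounds $\ddot m$.

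Suppose that a segment of a limit curve could be replaced by a path with smaller $\int(L+P)$, counting also $\Phi$ if the segment is terminal. Let the new path last a time $d$ longer, where $d$ may be negative. Make this replacement in $m$, and restore the total duration by traversing an adjacent interval of length $S$ in time $S-d$. The latter step changes $\int L$ by $Pd+O(1/S)+o(1)$. The whole modification has bounded duration, so the noise term changes by $o(1)$. For large fixed $S$ the work decreases, a contradiction.

The limits are thus entrance rays, exit rays, or bounded free curves on $\mathbb R$. Lemma 5 and the definition of $\mathcal G$ identify them. ∎

Choose a small section $\Sigma$ transverse to $\sigma$ in the phase space of $y=(m,v)$. Fix a late crossing of $\Sigma$ by the entrance ray and an early crossing by the exit ray. By Lemma 6, each minimizer splits into an entrance leg, $k$ turns from $\Sigma$ to $\Sigma$, and an exit leg, with $k\tau=T[1+o(1)]$. Number the legs $0,\dots,k+1$. Let $s_j$ be the duration of leg $j$, and put
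$$
a_j=\int_{\text{leg }j}(L+P-r\cdot\dot m)\,dt .
$$

***Comparing optimal protocols—*** Consider two minimizers $m$ and $\bar m$ at the same temperature, with possibly different durations. Pair leg $j$ of $m$ with leg $j+l$ of $\bar m$ over the interval of indices for which the two legs are of the same kind. Bars refer to the paired leg.

An end of this interval is *matched* if it pairs two entrance legs or two exit legs. Let $d_j\le\infty$ be the distance from $j$ to the nearest unmatched end. With the starting times of the paired legs aligned, define
$$
\Delta_j=|s_j-\bar s_j|+\sup|y-\bar y|,\qquad w_j=|H-\bar H|+e^{-\mu d_j},
$$
where the supremum is over their common duration.

**Lemma 7.** *For a fixed small $\mu>0$, all large durations and all small $\theta$, we have $\Delta_j\le Cw_j$. If, in addition, the distance from $j$ to both ends tends to infinity, then*
$$
\bar s_j-s_j=-\frac\tau\zeta(\bar H-H)+o(w_j),\qquad \bar a_j-a_j=o(w_j). \tag{9}
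$$

*Proof.* Align the paths at leg $j$. On leg $i$ they differ by at most a constant times the sum of the $\Delta$'s from $j$ to $i$. Beyond an unmatched end, they differ by at most a constant. Lemma 1 therefore bounds the differences of $r$, $G$ and $\mathcal I$ on leg $j$ by
$$
C\epsilon\Big(\sum_ie^{-2\mu|i-j|}\Delta_i+e^{-2\mu d_j}\Big). \tag{10}
$$
We also take $\mu$ smaller than the contraction and expansion exponents of the return map at $\sigma$.

Suppose the first claim fails along a sequence. Choose $j$ to maximize $\Delta_j/w_j$, so that this ratio diverges. If $w\equiv0$, choose $j$ to maximize $\Delta_j>0$ instead. In either case,
$$
d_j\to\infty,\qquad |H-\bar H|=o(\Delta_j),\qquad \Delta_i\le e^{\mu|i-j|}\Delta_j .
$$

Divide all differences by $\Delta_j$ and pass to a subsequence. By Eq. (10), the noise terms disappear. We obtain a nonzero solution of the linearization of Eq. (7), taken leg by leg, with variations of the leg durations that keep the junctions on $\Sigma$. Its energy variation is zero, and it grows at most at rate $\mu$ per turn. By Lemma 6, there are three cases.

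- **Along $\sigma$.** Hyperbolicity excludes a nonzero solution with this growth in both directions.
- **Along the entrance ray.** The growth bound makes the initial variation tangent to $\mathcal W^s$. Its position component is zero, so it vanishes by Lemma 5.
- **Along the exit ray.** The variation of the endpoint is tangent to $\mathcal W^u$ and lies in the kernel of $D\Lambda$. It vanishes by Lemma 5.

In the last two cases, transversality of $\Sigma$ makes all remaining variations vanish, including those of the durations. This contradiction proves the first claim.

For Eq. (9), divide instead by $w_j$. Any limit solves the linearized problem along $\sigma$, with energy variation $\delta E=\lim(\bar H-H)/w_j$. Subtracting $\delta E\,\partial_E\sigma_E$ leaves zero by the first case. The variation of the period is therefore $\tau'(P)\delta E$. The variation of $a_j$ is zero, because $\int_{\sigma_E}(L+P)\,dt$ is minimal at $E=P$. ∎

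Suppose $k\le\bar k$. Pair the first half of the legs of $m$ starting from the entrance, and the second half starting from the exit. The $\bar k-k$ unpaired turns of $\bar m$ each last $\tau+o(1)$. Summing Lemma 7 gives
$$
\bar T-T=(\bar k-k)[\tau+o(1)]-\frac T\zeta[1+o(1)](\bar H-H). \tag{11}
$$
The exponentially small errors are absent when $\bar k=k$, since both ends are then matched. Otherwise they are absorbed in the first term.

***Kinks and their spacing—*** We now prove the theorem.

First take $\bar T=T$ in Eq. (11). Minimizers with equal $k$ have equal $H$, and so coincide by Lemma 7. A larger $k$ requires a strictly larger $H$.

By semiconcavity, minimizers whose durations decrease to $T$ converge to the minimizer at $T$ with the largest $H$. Those whose durations increase to $T$ converge to the one with the smallest $H$. This convergence preserves the number of turns. Consequently, $k$ is a nondecreasing step function of $T$, its jumps are isolated, and the minimizer is unique away from them.

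Let $\nu=dk$ be the measure that records these jumps. Equation (11) now says
$$
d(W^*)'=\frac\zeta T\Big([1+o(1)]\,dT-[\tau+o(1)]\,d\nu\Big). \tag{12}
$$
It remains to show that $\nu$ consists of unit atoms spaced by $\tau+o(1)$.

Let $s$ and $a$ denote $s_j$ and $a_j$ for the middle turn of a minimizer at duration $T$, and put $V(T)=W^*(T)+PT$. Apply Lemma 7 to this minimizer and itself, shifted by one turn. It shows that $m(t+s)-m(t)=O(e^{-cT})$ in $C^1$ throughout the middle half of the protocol. We can therefore repeat or delete the middle turn, with an exponentially small repair at the junction. By Lemma 1, the effect on the later memory term is also exponentially small. Hence
$$
V(T\pm s)\le V(T)\pm a+O(e^{-cT}). \tag{13}
$$

Next choose minimizers at $T\pm s$, with data $H_\pm$, $s_\pm$ and $a_\pm$. Set
$$
\Omega=|H_+-H|+|H_--H|+e^{-cT}.
$$
Pairing middle turns in Lemma 7 gives $s_\pm-s=O(\Omega)$ and $a_\pm-a=o(\Omega)$. Delete a turn from the longer minimizer and insert one into the shorter. Both resulting durations are $T+O(\Omega)$. Since $V'=P-H=o(1)$, Eq. (13) for these two minimizers yields
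$$
2V(T)\le V(T+s)+V(T-s)+o(\Omega)+O(e^{-cT}).
$$
Adding the two inequalities (13) at $T$ gives the reverse bound. Thus
$$
V(T+s)+V(T-s)-2V(T)=o(\Omega)+O(e^{-cT}).
$$

The left side equals $\int(s-|t-T|)_+\,d(W^*)'(t)$. Also, Eq. (11) gives $T\Omega\le C(1+\nu[T-2\tau,T+2\tau])$. Substituting Eq. (12) and $s=\tau+o(1)$, we find
$$
\int(\tau-|t-T|)_+\,d\nu(t)=\tau+o\big(1+\nu[T-2\tau,T+2\tau]\big). \tag{14}
$$

Let $M(T)=\nu[T-\tau/2,T+\tau/2]$. Equation (14) implies
$$
M(T)\le3+\tfrac12\sup_{|t-T|\le2\tau}M(t).
$$
Iterate this inequality $\lfloor T/4\tau\rfloor$ times and use $M(t)\le Ct$. It follows that $M$ is uniformly bounded at large $T$, so the error in Eq. (14) is $o(1)$. In particular, $\nu$ has atoms at arbitrarily large durations.

Center $\nu$ at one of its atoms, and take any subsequential limit as $T\to\infty$ and $\theta\to0$. The limit is an integer-valued measure with an atom at zero, and it satisfies
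$$
\int(\tau-|t-t_*|)_+\,d\nu(t)=\tau\quad\text{for every }t_* .
$$
The choice $t_*=0$ shows that this atom has mass one and that there is no other mass in $(-\tau,\tau)$. Letting $t_*\downarrow0$ then forces an atom at $\tau$.

Every late jump therefore has size one, and the next follows after a time $\tau+o(1)$. Together with Eq. (12), this proves all four statements. ∎

***Discussion—*** Repeated transitions require neither symmetry nor a hard bound on the traps. A generic localized force selects one cycle, and the endpoints fix where the protocol joins and leaves it. The controller must then fit a whole number of turns into the available time. As $T$ grows it slows down, until adding a turn becomes cheaper. The ring of Ref. [3], whose cycle cannot deform, corresponds to the extreme value $\zeta=2P$.

Genericity here is among all forces in $C_0^2$, and we do not prove it within the smaller class of pair forces. The translation-invariant dimer of Ref. [3] lies outside this space, so its two kinks are consistent with the theorem. Whether the transitions are also generic at high temperature, or in discrete and quantum systems, remains open.

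## End Matter

***Memory estimates (Lemma 1)—*** Put $\mathsf b(x)=F(x)-\kappa x$, and let $\Pi$ subtract the mean of a random variable. The fluctuation $Z=X-m$ solves
$$
dZ=\Pi\mathsf b(m+Z)\,dt+\sqrt{2\theta}\,dB .
$$
By Eq. (2), this equation contracts centered random variables in $L^2$ at rate $\rho$. It thus has a unique centered solution that is bounded in $L^2$ on the whole past, which proves shift invariance. Itô's formula gives $\langle|Z|^2\rangle\le n\theta/\rho$. Hence $D^j\mathsf b(X)-D^j\mathsf b(m)$, for $j=0,1,2$, has $L^2$ norm at most some $\epsilon(\theta)\to0$.

The first variation $Y=DZ[\xi]$ solves
$$
\dot Y=\Pi[D\mathsf b(X)Y]+\Pi[D\mathsf b(X)]\xi .
$$
Duhamel's formula gives a kernel representation and the bound
$$
\|Y_t\|_{L^2}\le\epsilon\int_{-\infty}^te^{-\rho(t-s)}|\xi_s|\,ds .
$$
Applying Eq. (2) to each realization also gives $|Y_t|\le C[\xi]_t$. The claims about $Dr$ follow from
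$$
Dr[\xi]=\langle D\mathsf b(X)-D\mathsf b(m)\rangle\xi+\langle D\mathsf b(X)Y\rangle .
$$

Let $Y'=DZ[\xi']$. The second variation solves $\dot Y^{(2)}=\Pi[D\mathsf b(X)Y^{(2)}+\mathcal R]$, where
$$
\mathcal R=D^2\mathsf b(X)(\xi+Y,\xi'+Y')-D^2\mathsf b(m)(\xi,\xi').
$$
The preceding bounds give $\|\mathcal R_t\|_{L^2}\le C\epsilon[\xi]_t\|\xi'\|_t$. Convolution with $e^{-\rho t}$ preserves this bound up to a constant. Since $D^2r=\langle\mathcal R+D\mathsf b(X)Y^{(2)}\rangle$, enlarging $\epsilon$ by a constant factor completes the proof. ∎

***Choice of gauge (Lemma 3)—*** Bernard's theorem [9] concerns a $C^2$ Hamiltonian $\mathcal H$ on a closed manifold that is superlinear, with positive definite Hessian, in the momentum. It states that the $C^{1,1}$ solutions of $\mathcal H(x,du)\le c$ are uniformly dense among the Lipschitz functions satisfying this inequality almost everywhere.

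Let $u_0(x)$ be the infimum of $\int(L+P)$ over paths from $0$ to $x$. It is finite because loops have nonnegative cost. It is Lipschitz, with $|f+\nabla u_0|^2\le4P$ almost everywhere.

Choose $R$ so that $|f|\le\sqrt P/2$ outside $B_R$. Clip $u_0$ between $\pm(M-\sqrt P|x|/2)_+$, with $M$ so large that nothing changes on $B_R$. The result $u_1$ obeys the same inequality and is supported in a larger ball $B_{R_1}$.

On a large torus, take $\mathcal H(x,\xi)=|\xi+f|^2+h(x)$, with $f$ cut off outside $B_{R_1+3}$. Here $h$ increases smoothly from $0$ on $B_{R_1}$ to $3P$ outside $B_{R_1+1}$. Then $\mathcal H(x,du_1)\le4P$, and Bernard's theorem gives a $C^{1,1}$ approximation $u_2$ with the same property. On the shell between radii $R_1+1$ and $R_1+3$, we have $|f+\nabla u_2|\le\sqrt P$, while $|u_2|$ is arbitrarily small. Cutting $u_2$ off in that shell gives $u$. ∎

***Openness of $\mathcal G$—*** The argument follows Ref. [13]. Let $g\to f\in\mathcal G$. Outside a fixed ball, $L_g+P(g)\ge c>0$, while points of the ball can be joined at bounded cost. The bounded free curves of $g$ on $\mathbb R$ therefore have excursions of bounded duration, and are uniformly bounded.

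Every limit of their time shifts is free for $f$, and hence lies on $\sigma$. So these curves eventually remain in any given phase-space neighborhood of $\sigma$. At energy $P(g)$, the only complete orbit in a small such neighborhood is the hyperbolic continuation of $\sigma$. Thus $g\in\mathcal G$.

***Density of $\mathcal G$—*** Gradients are nowhere dense when $n\ge2$. It suffices to find an element of $\mathcal G$ in any open set of nonreciprocal forces.

For each integer $j$, consider the forces that admit a gauge $u$ supported in $\overline{B_j}$ with $\operatorname{Lip}\nabla u\le j$. These sets are closed by Arzelà–Ascoli, and they cover the open set by Lemma 3. By Baire's theorem, one of them contains a small ball $\mathcal U$ in that open set. Call its center $f$. All constants below are uniform for $g\in\mathcal U$, and $P,p,q$ refer to $g$.

Write $\mathcal C=\int q\,dt$. Choose a smooth field $\tilde p$ with $|\tilde p-p|\le\sqrt P/8$ and with uniformly bounded support and $C^3$ norm. Fix $t_0\le1$ so small that the velocity of an extremal turns by less than $1/10$ radian in time $2t_0$. We use two estimates.

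First, take an arc of bounded speed and duration at least $t_0$. Move one endpoint by $\varrho\le1$, using a linear ramp $\xi$ of duration $t_0$. Since $g\in C^2$ and $u\in C^{1,1}$,
$$
\mathcal C(x+\xi)+\mathcal C(x-\xi)\le2\mathcal C(x)+C\varrho^2 .
$$
Nonnegativity of $\mathcal C$ gives
$$
\mathcal C(x+\xi)\le2\mathcal C(x)+C\varrho^2 . \tag{15}
$$

Second, Eq. (6) implies $\tilde p\cdot\dot x\ge P/2-Cq$. For a small function $\phi\ge0$, the force $\hat g=g-\phi\tilde p$ therefore satisfies
$$
L_{\hat g}+P-\nabla u\cdot\dot x=q+\phi\,\tilde p\cdot\dot x\ge\tfrac12(q+P\phi). \tag{16}
$$
If $\phi$ vanishes on a loop of period $N$ and cost at most $b$, then $\hat P=P(\hat g)$ lies in $[P-b/N,P]$.

*Step 1: loops of very small cost.* We claim that, for every $K\ge1$, forces arbitrarily near $f$ have loops with $N\ge t_0$ and $N^K\mathcal C$ arbitrarily small.

Close a near return of a curve with $q=0$. By Eq. (15), this gives a loop for $g_0=f$ with period $N_0\ge t_0$ and cost at most $b_0$, where $b_0>0$ is as small as desired.

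Given $g_j$ and a loop with data $N_j,b_j$, stop if $b_j\le N_j^{-2K}$. Otherwise set $\varrho^2=b_jN_j^{-1/2}$. By mollifying an indicator function, choose $\phi\ge0$ that vanishes on the loop, equals $4b_j/(PN_j)$ outside its $\varrho$-neighborhood, and has $C^2$ norm at most $CN_j^{-1/2}$. Put $g_{j+1}=g_j-\phi\tilde p$.

By Eq. (16), a zero-cost curve of $g_{j+1}$ spends asymptotically at least half its time in this neighborhood. The neighborhood is covered by $CN_j/\varrho$ balls of radius $2\varrho$. During a time $t_0$, the curve spends at most $C\varrho$ in any one ball. Hence, on some interval of length $C'N_j$, it visits one ball at two times at least $t_0$ apart. Closing that arc gives a loop with
$$
t_0\le N_{j+1}\le C'N_j,\qquad \mathcal C\le b_{j+1}:=Cb_jN_j^{-1/2}\le Cb_j^{1+1/(4K)} .
$$

The numbers $b_j$ decay doubly exponentially, while $N_j$ grows at most exponentially. The process therefore stops, and then $N^K\mathcal C\le\sqrt{b_0}$. The total change of the force is at most $C\sum_jb_j^{1/(4K)}$, which tends to zero with $b_0$. In particular, all the forces remain in $\mathcal U$.

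*Step 2: a loop that avoids itself.* This is a variational form of the cutting argument of Refs. [6,11]. In the rest of the proof, $o(1)$ refers to $K\to\infty$.

Choose $g\to f$ having a loop with $N^K\mathcal C\le(t_0/4)^K$. For a sufficiently small $\varepsilon'>0$, minimize $N^K(\mathcal C+\varepsilon')$ over loops with $N\ge t_0$. Minimizing sequences have bounded period and are bounded in $H^1$, so a minimizer $\gamma$ exists. It is a periodic extremal with speed $\sqrt P+o(1)$, and
$$
b:=\mathcal C(\gamma)+\varepsilon'\le2\cdot4^{-K}.
$$

Suppose two points of $\gamma$ are at distance $\varrho\le1$ and are separated by at least $t_0$ in cyclic time. Closing the shorter arc and using minimality gives $b\le2^{-K}(2b+C\varrho^2)$. Thus $\varrho^2\ge c2^Kb$.

Set $\delta^2=2^{K/2}b$. Then $\delta\to0$ and $b=o(\delta^2)$. Since $\gamma$ has bounded curvature, its $3\delta$-neighborhood is an embedded tube. Let $d$ be the distance to $\gamma$, and put
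$$
\hat g=g-\phi\tilde p,\qquad \phi=\eta\delta^2\chi_0(d^2/\delta^2).
$$
Here $\chi_0$ is smooth and nondecreasing, with $\chi_0(s)=s$ for $s\le1$ and $\chi_0(s)=2$ for $s\ge4$. Since $\|\phi\|_{C^2}\le C\eta$, we can fix $\eta>0$ so that $\hat g\in\mathcal U$. Constants may now depend on $\eta$. We show that $\hat g\in\mathcal G$ for large $K$.

*Step 3: confinement.* We compare the costs of excursions, as in Refs. [6,12]. Let $x$ be a bounded free curve of $\hat g$ on $\mathbb R$. By Eq. (16),
$$
\hat q:=L_{\hat g}+\hat P-\nabla u\cdot\dot x\ge\tfrac12(q+P\phi)-b/t_0 .
$$
Call a time *close* if $P\phi\le4b/t_0$. At such times $d^2\le Cb$, and at all other times $\hat q\ge b/t_0$. Integrals of $\hat q$ along a bounded free curve are bounded above. Close times therefore occur arbitrarily far in both directions.

Given $t$, choose the nearest close times $t_-\le t-1$ and $t_+\ge t+1$. Take an arc of $\gamma$ lasting between one and two periods, and move its endpoints to $x(t_\pm)$ by displacements of order $\sqrt b$. By Eq. (15), this path has $\int\hat q\le Cb$. Since $x$ is free, it follows that
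$$
\int_{t-1}^{t+1}(q+\phi)\,dt\le Cb .
$$

Thus $x$ comes within $C\sqrt b$ of $\gamma$ in this window. Both curves solve $\dot x=p(x)$ there, up to $L^2$ errors of size $C\sqrt b$. Since $p$ is Lipschitz, Gronwall's inequality keeps them within $C\sqrt b$ of each other throughout the window, after a time shift. Their accelerations are bounded, so their velocities differ by $o(1)$.

In a parallel normal frame along $\gamma(s)$, $s\in\mathbb R$, the curve $x$ is therefore a graph $z(s)$ with $z=o(\delta)$ and $z'=o(1)$.

*Step 4: uniqueness and hyperbolicity.* These graphs are critical for
$$
\int\big(2\sqrt{\hat P}\,|x'|-\hat g\cdot x'\big)ds .
$$
Let $Q_0$ be the second variation at $z=0$ of the corresponding functional for $g$ and $P$. For $|z|\le\delta$ and $z'=o(1)$, the coefficients of the penalized second variation differ by $o(1)$ from those of
$$
Q_0(\psi)+2\eta\int(\tilde p\cdot\dot\gamma)|\psi|^2ds. \tag{17}
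$$
Here we use $g\to f$ in $C^2$ and the uniform continuity of $D^2f$. Along $\gamma$, the density $q$ is Lipschitz with integral $o(1)$ per period. Hence $q=o(1)$ there, and $\tilde p\cdot\dot\gamma\ge P/3$.

The cost $\int(2\sqrt P|x'|-2p\cdot x')ds$ is nonnegative on every curve. On an arc of $\gamma$ of fixed duration $S$, it is $o(\delta^2)$. Evaluate it at $z=\pm\delta\psi$, where $\psi$ is the lowest Dirichlet eigenfunction of $Q_0$ on that arc, normalized by $\sup|\psi|=1$. The eigenvalue equation bounds $\psi$ in $C^1$. Adding the two values shows that the lowest eigenvalue is at least $-o(1)$.

Any of these quadratic forms $Q$, with leading coefficient $\mathsf M$, satisfies
$$
Q(\chi\psi)=Q(\psi,\chi^2\psi)+\int(\chi')^2\,\psi\cdot\mathsf M\psi\,ds \tag{18}
$$
for a scalar cutoff $\chi$. Summing over a partition $\sum\chi_i^2=1$ at scale $S$ gives
$$
Q_0(\psi)\ge-[o(1)+C/S^2]\,\|\psi\|_{L^2}^2
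$$
for all compactly supported $\psi$. Choose first $S$ and then $K$ large. Because $\mathsf M$ is uniformly positive, every form $Q$ with coefficients within $o(1)$ of Eq. (17) then satisfies $Q(\psi)\ge c\|\psi\|_{H^1}^2$.

The equation $Q(\psi,\cdot)=0$ consequently has no nonzero bounded solution on $\mathbb R$. Indeed, for cutoffs of growing width, Eq. (18) would give $Q(\chi\psi)\to0$.

Apply this to the difference of two free graphs, with the second variation averaged along the segment between them. The graphs must coincide. This includes a graph and its translate by one circuit of $\gamma$, so the unique bounded free curve is periodic.

Finally, apply the same conclusion to normal Jacobi fields along that orbit. A multiplier of modulus one for the return map in the energy level would give a nonzero bounded Jacobi field. The orbit is therefore hyperbolic, and $\hat g\in\mathcal G$. ∎
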